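# ONE TIMER INTERRUPT SEPARATES 1/ε FROM 1/√ε: TIGHT LIMITS OF ORDINAL PREDICTIONS IN DETERMINISTIC NON-CLAIRVOYANT SCHEDULING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jobs of hidden size, all present at time zero, share one machine. The goal is to minimize their total completion time with the help of an untrusted prediction. For deterministic algorithms of consistency $1+\varepsilon$, the best known robustness recently fell from order $1/\varepsilon$ to the optimal $(1+o(1))/\sqrt\varepsilon$, and a predicted order turned out to be as useful as predicted sizes. Unlike time sharing, the new algorithms change their service rates at moments when no job finishes. We call such a moment an *alarm*, and we study deterministic algorithms that may use $k$ alarms, however many jobs there are.

With no alarm, the optimal robustness is exactly $1+1/\varepsilon$ for every $\varepsilon\in(0,1]$, even with predicted sizes, and time sharing attains it. With predicted sizes, one alarm recovers the whole unrestricted trade-off. With only a predicted order, the optimal robustness as $\varepsilon\to0$ is $(\sqrt6+o(1))/\sqrt\varepsilon$ when $1\le k=o(1/\sqrt\varepsilon)$, and $(1+o(1))/\sqrt\varepsilon$ when $k=\omega(1/\sqrt\varepsilon)$. When alarms are available but scarce, an ordinal prediction therefore costs an asymptotic factor of exactly $\sqrt6$. The algorithm that attains this constant departs from the predicted order on purpose and uses the jobs it has skipped as timers.

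## 1 INTRODUCTION

We consider $n$ jobs on a single machine, with the sum of their completion times as the objective. A scheduler that knows the sizes should run the shortest job first (Smith, 1956). A *non-clairvoyant* scheduler discovers a size only when the job ends. Its best guarantee is twice the optimum, which *Round Robin* obtains by serving all unfinished jobs equally (Motwani et al., 1994).

A *learning-augmented* scheduler also receives a prediction. This is either *numerical*, giving the sizes (Kumar et al., 2018), or *ordinal*, giving only their order (Lindermayr & Megow, 2022). The scheduler's *consistency* is its worst ratio to the optimum under correct predictions, and its *robustness* is its worst ratio under arbitrary ones. All algorithms in this paper are deterministic.

**A closed gap.** *Time sharing* splits the machine in fixed proportions between Round Robin and the job predicted to be shortest. At consistency $1+\varepsilon$, the analysis of Kumar et al. (2018) gives it robustness $2+1/\varepsilon$. Benomar et al. (2025) reached $1+1/\varepsilon$ with another algorithm, while the lower bound of Wei & Zhang (2020) was of order $1/\sqrt\varepsilon$.

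Three works closed this gap. *Prediction-Drift Round Robin* (PDRR) has robustness at most $2+1/\sqrt\varepsilon$ with an ordinal prediction (Anonymous, 2026). Li et al. (2026) obtained the same order with numerical predictions. Benomar & Perchet (2026) found the exact optimum,

$$R^*(\varepsilon)=\varepsilon^{-1/2}+\tfrac16+O(\sqrt\varepsilon),$$

and proved that it is the same for both kinds of prediction.

**An uncounted resource.** Time sharing revises its rates only when a job finishes. PDRR must also be woken when its preferred job has caught up with a prescribed lead, which can happen $n-2$ times. The algorithm of Benomar & Perchet (2026) likewise acts between completions. We call such an intervention an *alarm*. Alarms matter when a scheduler hands a vector of shares to the machine and is notified of completions, but must arrange every other intervention itself.

Can the guarantee of PDRR be obtained without alarms? Does an order remain as good as the sizes when alarms are limited? We know of no earlier study of these questions. The closest in spirit is that of Tu et al. (2026), who restrict how far and how often one job may run ahead of the others.

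**We determine what alarms are worth.** The table gives the optimal robustness at consistency $1+\varepsilon$ with at most $k$ alarms, where $k$ does not depend on $n$. Asymptotic statements refer to $\varepsilon\to0$.

| Alarms | Numerical prediction | Ordinal prediction |
|---|---|---|
| $k=0$ | $1+1/\varepsilon$ (Theorem 5) | $1+1/\varepsilon$ (Theorem 5) |
| $1\le k=o(1/\sqrt\varepsilon)$ | $R^*(\varepsilon)$ (Theorem 6) | $(\sqrt6+o(1))/\sqrt\varepsilon$ (Theorems 12, 13) |
| $k=\omega(1/\sqrt\varepsilon)$ | $R^*(\varepsilon)$ (Theorem 6) | $(1+o(1))/\sqrt\varepsilon$ (Theorem 14) |

The first row identifies a barrier behind the old gap: no algorithm that acts only at completions improves on time sharing at all. A single alarm removes this barrier, and it never needs to ring when the prediction is correct.

**Ordinal predictions have a price.** An order does not say when a job is overdue. We show that an ordinal algorithm that respects a correct order, as PDRR does, needs $\Omega(\log n)$ alarms to beat time sharing (Proposition 7).

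Our algorithm, *Hourglass Round Robin* (HRR), avoids this by finishing some jobs ahead of their turn. A skipped job should be no larger than the one that overtook it. Serving the skipped job slowly therefore produces a completion within a known time, and this completion replaces an alarm. HRR is $(1+\varepsilon)$-consistent and $(\sqrt{6/\varepsilon}+6)$-robust with one alarm. Our main lower bound shows that improving the constant $\sqrt6$ requires $\Omega(1/\sqrt\varepsilon)$ alarms.

**Proof overview.** Rates that are left unattended may stay in force for an arbitrarily long time. An $R$-robust algorithm must therefore spread them over many jobs, which wastes about a $1/R$ fraction of its cost. To concentrate the machine without an alarm ringing on a correct instance, an ordinal algorithm needs a skipped job. To renew its supply of these, it must overtake two jobs at once.

An adversary can then make each unit of growth in the job sizes cost three units of excess: two at the overtaking, and one more when the newly skipped job is overtaken again. With slightly more than $R$ jobs, that unit adds at most about $R^2/2$ to the optimum, so $\varepsilon\ge(6-o(1))/R^2$. For the upper bound, we show that with $(1+x)R$ jobs left, all other overhead of HRR is at most about $6x+3x^2$ per unit. The total $3(1+x)^2$ is again a $6/R^2$ fraction of the optimum.

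## 2 PRELIMINARIES

This section sets up the model and three tools. Statements in the main text are followed by the idea of the proof, and Appendix A contains the complete proofs.

**The problem.** Jobs $1,\dots,n$ have sizes $p_j>0$ and are available at time $0$. The unfinished jobs receive nonnegative rates $r_j(t)$ that sum to one, and finished jobs have rate zero. Let $e_j(t)$ be the service that $j$ has received, $C_j$ its completion time, and $u(t)$ the number of unfinished jobs. The cost accrued by time $t$ is $F(t)=\int_0^t u$, and its final value is $\mathrm{ALG}=\sum_jC_j$. For a nonnegative vector $w$, put

$$\Phi(w)=\sum_jw_j+\sum_{i<j}\min\{w_i,w_j\}=\int_0^\infty\binom{|\{j:w_j>y\}|+1}{2}\,dy .$$

Then $\mathrm{OPT}=\Phi(p)$. The function $\Phi$ is concave and positively homogeneous, hence superadditive.

**Algorithms and alarms.** At each *decision time*, starting with time $0$, the algorithm sees the entire past and chooses a rate vector and a timer $\tau\in(0,\infty]$. The rates stay fixed until a job completes or the timer expires, and that is the next decision time. An *alarm rings* if the timer expires at a moment when no job completes. Setting a timer is free. Sharing the machine is also free, as in the works above, so we count changes of the rate vector rather than context switches.

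**Example 1.** *Run PDRR with lead factor $2$ on the correctly ordered sizes $2,6,6$. The rates are $(\frac12,\frac14,\frac14)$ until job 1 ends at time $4$. Job 2 then runs alone until time $5$, when it has twice the service of job 3. An alarm rings, and the two rates become $(\frac23,\frac13)$. The remaining completions occur at times $11$ and $14$.*

**Predictions.** A numerical prediction is a positive vector, and it is correct if it equals $p$. Given an ordinal prediction, we number the jobs in the predicted order, so it is correct if $p_1\le\dots\le p_n$. We call an instance *correct* if the prediction is correct for it.

**Consistency and robustness.** An algorithm is $(1+\varepsilon)$-consistent if $\mathrm{ALG}\le(1+\varepsilon)\mathrm{OPT}$ on all correct instances. It is $R$-robust if $\mathrm{ALG}\le R\cdot\mathrm{OPT}$ on all instances. It *uses $k$ alarms* if at most $k$ ring on every instance. All three notions range over every $n$ and every prediction.

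**Pairwise delays.** Write $i\prec j$ if $i$ completes before $j$, with ties going to the higher index first. The decomposition of Motwani et al. (1994) takes the following form.

**Lemma 2** (Overlap and inversions)**.** *Every schedule satisfies $\mathrm{ALG}-\mathrm{OPT}=A+I$, where*

$$A=\sum_{i\prec j}e_j(C_i),\qquad I=\sum_{i\prec j}(p_i-p_j)_+ .$$

*Moreover, $A\ge\int(\Phi(r(t))-1)\,dt$, where the integral is over the whole run.*

**Safe rates.** Fix $R$. Extending an argument of Wei & Zhang (2020), Benomar & Perchet (2026) showed that robustness is governed by the invariant

$$F(t)\le R\,\Phi(e(t)).\tag{1}$$

At the end of the run it reads $\mathrm{ALG}\le R\cdot\mathrm{OPT}$. We call a rate vector on $u$ unfinished jobs *safe* if $\Phi(r)\ge u/R$. Equal rates have $\Phi(r)=(u+1)/2$, so they are safe when $R\ge2$.

**Lemma 3** (Safe rates)**.** *(a) While a safe vector is in force, $R\Phi(e)-F$ does not decrease. (b) Whenever an $R$-robust algorithm chooses an unsafe vector, it sets a finite timer.*

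The last tool lets us design algorithms for correct instances only. Its fallback, switching to Round Robin at the first visible error, is also used by Li et al. (2026).

**Lemma 4** (Watchdog)**.** *Let $R\ge2$. Suppose that on every correct instance an algorithm satisfies (1) throughout and rings at most $k$ alarms. Then some $R$-robust algorithm uses $k+1$ alarms and has the same run on every correct instance.*

## 3 THE FIRST ALARM

**Theorem 5** (No alarm)**.** *Let $\varepsilon\in(0,1]$. Every $(1+\varepsilon)$-consistent algorithm that uses no alarm has robustness at least $1+1/\varepsilon$, even with numerical predictions. Time sharing attains this bound with ordinal predictions.*

*Proof idea.* All rate vectors must be safe, so Lemma 2 gives an excess of at least $\mathrm{ALG}/R-\sum_jp_j$. The excess of time sharing is at most $\mathrm{ALG}/R$.

**Theorem 6** (One alarm with sizes)**.** *Let $R\ge2$. Every $R$-robust algorithm with numerical predictions, however often it changes its rates, can be replaced by an $R$-robust algorithm that uses one alarm and has the same completion times on correct instances.*

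*Proof idea.* Average the rates between consecutive predicted completions. Concavity of $\Phi$ preserves (1).

This averaging requires the next completion time to be known. Call an ordinal algorithm *in-order* if $C_1\le\dots\le C_n$ on every correct instance. Time sharing, PDRR and the optimal algorithm of Benomar & Perchet (2026) are all in-order.

**Proposition 7** (In-order algorithms)**.** *Fix $R>2$ and $0<\varepsilon<1/(R-1)$. As $n\to\infty$, an in-order algorithm that is $(1+\varepsilon)$-consistent and $R$-robust rings at least*

$$\frac{(2-o(1))\ln n}{-\ln\big(1-(R-1)\varepsilon\big)}$$

*alarms on some correct instance with $n$ jobs.*

*Proof idea.* On equal jobs, the algorithm must abandon safe rates while a constant fraction of them remain. The adversary then enlarges all remaining jobs, forces an alarm, and starts again.

## 4 HOURGLASS ROUND ROBIN

By Proposition 7, a bounded number of alarms requires leaving the predicted order. Section 4.1 describes how HRR does this, and Section 4.2 shows that it maintains (1). In view of Lemma 4, the instance is assumed correct throughout Sections 4 and 5.

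### 4.1 THE ALGORITHM

HRR has a parameter $\rho\ge5$. We set $R=\rho+3$ and define the *slack* as $S=(R\Phi(e)-F)/\rho$.

The algorithm works in rounds. Round $i$ completes job $2i$, the *probe*, and job $2i-3$, the *glass*. Round 1 has no glass. Job $2i-1$ rests and becomes the glass of the next round. The jobs above $2i$ form the *pack* and, as in PDRR, share a common service level $s$.

The glass has size at most $P=p_{2i-2}$, which is known from the preceding round. If it is served $\gamma$ times as fast as the probe, some job completes by the time the probe has gained $P/\gamma$. The more slack there is, the smaller $\gamma$ can be.

**Algorithm 1: HRR with parameter $\rho$**

1. For $i=1,2,\dots$, as long as $u>\rho$ at the start of the round:
   - Set $x=u/\rho-1$, $z=\max\{x,2x-1\}$ and $q=n-2i$.
   - If $i\ge2$, set $P=p_{2i-2}$ and $\sigma=S-(z-x)(P-e_{2i-3})$.
   - *Timed step.* If $i\ge2$ and $\sigma\ge\max\{1,z\}P$, set $\gamma=zP/\sigma$. Serve the probe and the glass in the ratio $1:\gamma$ until one of them completes.
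   - *Drain.* If the glass is unfinished, run it alone to completion.
   - *Advance.* If the probe is unfinished, serve it and each pack job in the ratio $1:\frac{2z}{q(q+1)}$ until it completes.
2. Run the remaining jobs one at a time in the predicted order.

Every step ends at a completion, so no alarm rings. We have $q\ge u-3$ and $2z\le4(u-\rho)/\rho<q$, so a pack job moves more slowly than the probe. It starts the round at the same level and is no smaller, so it stays unfinished. Thus the rounds proceed as described. Note also that $\gamma\le\min\{1,z\}$.

We attach a subscript $i$ to the quantities of round $i$, and call the round *timed* if it has a timed step. In round $i$ the glass receives work $v_i$, with $v_1=0$. The probe receives $d_i=d_i'+d_i''$, of which $d_i'$ comes in the timed step and $d_i''$ in the advance. In an untimed round we read $\gamma_id_i'$ as zero.

### 4.2 THE SLACK INVARIANT

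**Lemma 8** (Invariant)**.** *HRR keeps $S\ge0$ at all times, and $\sigma\ge0$ in every round $i\ge2$.*

*Proof idea.* A unit of work on the probe uses at most $x$ slack, and a further $z-x$ is reserved for the resting job. The timed step pays for both out of $\sigma$, and the advance pays by raising the pack.

We also need the slack to grow. At a given moment, let $M=\max_je_j$. Let $q(y)$ count the jobs that have passed service level $y$ inside the pack, and let $m(y)$ count those that have passed it outside the pack. Put

$$H=\int_0^\infty\binom{q(y)+1}{2}dy,\qquad T=\int_0^\infty m(y)\,dy .$$

Round $i$ increases $H$ by $z_id_i''$ and increases $T$ by $d_i+v_i$.

**Lemma 9** (Accumulated slack)**.** *At every moment,*

$$S\ge H+\int_0^M\left[\binom{m(y)+1}{2}-\frac u\rho\,m(y)\right]dy .$$

*Proof idea.* Compare $F$ and $\Phi(e)$ level by level, following the layer arguments of Anonymous (2026) and Benomar & Perchet (2026).

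## 5 CONSISTENCY AND ROBUSTNESS

The excess cost has three sources: the deliberate inversions, the service given to glasses, and the service given to the pack. We charge all three to the increments $\Delta_i=p_{2i}-p_{2i-2}$, where $p_j=0$ for $j\le0$. Sums over $i$ range over the rounds that take place.

**Lemma 10** (Excess)**.** *With $H$ at its final value,*

$$\mathrm{ALG}-\mathrm{OPT}\le3\sum_i\Delta_i+\sum_i\gamma_id_i'+\frac{\rho}{\rho-2}H,\qquad \mathrm{OPT}\ge\frac{(\rho-2)^2}{2}\sum_i(1+x_i)^2\Delta_i .$$

A long run of equal jobs creates no increments, so the overhead of its rounds must be summable. Let $a_i=\min\{d_i,v_i\}$, and let $T_i$ be the value of $T$ when round $i$ starts.

**Lemma 11** (Summation)**.** *Let $g_1\ge g_2\ge\cdots$ be nonnegative, nonincreasing, integrable functions on $[0,\infty)$. Then*

$$\sum_{i\ge2}a_i\,g_i(T_i/P_i)\le\sum_i\Delta_i\Big(g_i(0)+\tfrac12\int_0^\infty g_i\Big).$$

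**Theorem 12** (One alarm with an order)**.** *Let $\varepsilon\in(0,1]$ and $\rho=\sqrt{6/\varepsilon}+3$. With the watchdog of Lemma 4, HRR is $(1+\varepsilon)$-consistent and $(\sqrt{6/\varepsilon}+6)$-robust. It uses one alarm, which never rings on a correct instance.*

*Proof idea.* By Lemma 9 the slack grows quadratically in $T/P$, so $\gamma$ decays quadratically. Lemma 11 then bounds the overhead by $6x_i+3x_i^2$ per unit of $\Delta_i$.

## 6 TIGHTNESS OF THE LEADING CONSTANT

The next bound applies to every deterministic ordinal algorithm, in-order or not.

**Theorem 13** (Lower bound)**.** *For every $\beta\in(0,1)$ there is $\delta>0$ such that the following holds for all sufficiently large $R$. An ordinal algorithm that is $R$-robust and $\big(1+(6-\beta)/R^2\big)$-consistent rings at least $\delta R$ alarms on some correct instance.*

*Proof idea.* The adversary gives a common size to all jobs above the highest completed one, and keeps every skipped job at least one unit smaller. It raises the common size by a unit only when this costs the algorithm three. The algorithm cannot afford this for long, so an alarm rings before the highest completed index has advanced by more than a constant.

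Taking $R=\sqrt{(6-\beta)/\varepsilon}$ shows that $o(1/\sqrt\varepsilon)$ alarms force robustness $(\sqrt6-o(1))/\sqrt\varepsilon$. The order of this threshold is also correct.

**Theorem 14** (More alarms)**.** *For $\rho\ge5$ and $\Lambda\ge2$, there is a $(\rho+3)$-robust ordinal algorithm that uses at most $\Lambda\rho+2$ alarms and has consistency $1+(1+O(1/\Lambda))/\rho^2$. The implied constant is absolute.*

*Proof idea.* Glasses are cheap while many more than $\rho$ jobs remain. Use HRR until $\Lambda\rho$ jobs are left, and PDRR afterwards.

If $k=\omega(1/\sqrt\varepsilon)$, we can let $\Lambda\to\infty$ and obtain robustness $(1+o(1))/\sqrt\varepsilon$. This matches the unrestricted lower bound $R^*(\varepsilon)$ and completes the table.

## 7 CONCLUSION

The up to $n-2$ alarms of PDRR can be reduced to one without losing the order $1/\sqrt\varepsilon$. They cannot be reduced to zero, where time sharing is exactly optimal. With ordinal predictions, keeping the optimal leading constant requires a number of alarms that grows as $\varepsilon\to0$, while with numerical predictions one is enough. We have not determined the leading constant for $k=\Theta(1/\sqrt\varepsilon)$, or the exact ordinal trade-off with one alarm at fixed $\varepsilon$. Our lower bounds rely on determinism and do not cover randomized algorithms.

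## A PROOFS

We repeatedly use one consequence of determinism. If the jobs unfinished at time $t$ are given any new sizes that exceed their service at $t$, then the run up to $t$ and the decision taken at $t$ are unchanged.

### A.1 PROOFS FOR SECTION 2

**Proof of Lemma 2.** The machine is always busy, so $C_i=\sum_je_j(C_i)$. Hence

$$\mathrm{ALG}=\sum_jp_j+\sum_{i\prec j}\big(p_i+e_j(C_i)\big).$$

Subtracting $\Phi(p)$ gives the identity. For $i\prec j$, the function $\min\{r_i,r_j\}$ vanishes after $C_i$, so its integral is at most $e_j(C_i)$. These minima sum over all pairs to $\Phi(r)-1$. ∎

**Proof of Lemma 3.** (a) In time $\ell$, the cost $F$ grows by $u\ell$. By superadditivity, $\Phi(e)$ grows by at least $\ell\Phi(r)\ge u\ell/R$.

(b) Suppose the timer is infinite, and give each unfinished job the size $e_j+Lr_j+1$. Nothing completes during the next $L$ time units, so $\mathrm{ALG}\ge uL$. As $L\to\infty$ we have $\mathrm{OPT}=L\Phi(r)+O(1)$. Robustness therefore implies $u\le R\Phi(r)$. ∎

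**Proof of Lemma 4.** Let $\mathcal A$ be the given algorithm. A history lists the decision times so far and the jobs completed at each. A *witness* of a history is a correct instance on which $\mathcal A$ produces it.

While the history has a witness, use the rates of $\mathcal A$. Set the timer to the supremum $\tau$, over all witnesses, of the time until the next decision of $\mathcal A$. At the first history without a witness, switch permanently to equal rates with no timer.

Before the switch, the values of $F$ and $e$ at each moment between decisions agree with those on some witness. So (1) holds there, and by continuity it holds at the decision times. After the switch, Lemma 3(a) preserves it. The new algorithm is thus $R$-robust. A history with a witness contains at most $k$ alarms, and the switch adds at most one.

A correct instance is its own witness, so the next decision of $\mathcal A$ comes within time $\tau$. If that decision is an alarm, it comes exactly at $\tau$, since $\tau$ cannot exceed the timer of $\mathcal A$. The two runs therefore coincide. ∎

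### A.2 PROOFS FOR SECTION 3

**Proof of Theorem 5.** A finite timer can always be made to ring by enlarging the unfinished jobs. By Lemma 3(b), an $R$-robust algorithm without alarms therefore uses only safe vectors. Lemma 2 gives

$$\mathrm{ALG}-\mathrm{OPT}\ge\int(u/R-1)\,dt=\mathrm{ALG}/R-\sum_jp_j .$$

For $n$ correctly predicted equal jobs, $\sum_jp_j=2\,\mathrm{OPT}/(n+1)$. Letting $n\to\infty$ yields $(1+\varepsilon)(1-1/R)\ge1$, that is, $R\ge1+1/\varepsilon$.

Conversely, let $R=1+1/\varepsilon\ge2$. Spread a share $2/R$ of the machine equally, and give the rest to the first unfinished job. Then $\Phi(r)=1+(u-1)/R\ge u/R$, so the algorithm is $R$-robust by Lemma 3(a).

On a correct instance the jobs finish in order, so the pair $i<j$ contributes $e_j(C_i)=\int\min\{r_i,r_j\}\,dt$ to the excess. Hence $\mathrm{ALG}-\mathrm{OPT}=\int(u-1)/R\,dt\le\mathrm{ALG}/R$. This gives consistency $R/(R-1)=1+\varepsilon$. ∎

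**Proof of Theorem 6.** Simulate the given algorithm on the predicted sizes. This run satisfies (1) at every time $t$. To see this, give each unfinished job the size $e_j(t)+\zeta$, apply robustness, and let $\zeta\to0$.

Cut the run at its completion times, and replace the rates on each piece by their averages. The service vectors at the cuts, the completion times and $F$ are all unchanged. On each piece $F$ is affine, $\Phi(e)$ is now concave, and (1) holds at both ends. So (1) holds throughout. The new schedule needs no alarm, and Lemma 4 applies with $k=0$. ∎

**Proof of Proposition 7.** Let $\theta_*^2=1-(R-1)\varepsilon$ with $\theta_*>0$, and fix $0<\theta<\theta_*$. Let $t_0$ be time zero or an alarm time on a correct instance, with $N$ jobs unfinished. These are the last $N$ jobs. Give them a common size $P$ that exceeds $F(t_0)$ and all present sizes.

Let $t\ge t_0$ be the first time at which an unsafe vector is chosen, a further alarm rings, or the run ends. Let $N'=u(t)$ and $Y=\int_{t_0}^t(\Phi(r)-1)$. Safety and $t-t_0\le NP$ give

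$$RY\ge F(t)-(R+1)NP .$$

Lemma 2 gives $Y\le\varepsilon\,\mathrm{OPT}$. Now apply Lemma 2 to the schedule that follows the algorithm until $t$ and then finishes the jobs one at a time. This gives $F(t)+P\binom{N'+1}2\ge\mathrm{OPT}+Y$. Combining the three inequalities,

$$P\binom{N'+1}{2}\ge\theta_*^2\,\mathrm{OPT}-(R+1)NP\ge P\Big(\frac{\theta_*^2N^2}{2}-(R+1)N\Big).$$

So $N'\ge\theta N$ whenever $N$ exceeds a constant $N_0$. If no new alarm rings at $t$, then the vector chosen at $t$ is unsafe and its timer is finite. Enlarging the last $N'$ jobs makes it ring and keeps the instance correct.

Repeating this forces at least $\ln(n/N_0)/\ln(1/\theta)$ alarms. Since $\theta<\theta_*$ was arbitrary, the claim follows. ∎

### A.3 PROOFS FOR SECTION 4

**Proof of Lemma 8.** Fix a round, let $S_0$ be its initial slack, and let $w=z-x=(x-1)_+$. Consider a moment of the round by which the probe has received $d=d'+d''$, the glass has received $v$, and the pack has risen by $\Delta s$. Thus $\binom{q+1}2\Delta s=zd''$.

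In the integral formula for $\Phi$, the $c$-th job to pass a level adds $c$ to the integrand. The glass passes only levels that job $2i-2$ has already passed. So $\Phi(e)$ has grown by at least $d+2v+\binom{q+1}2\Delta s$.

During an advance $q+2$ jobs are unfinished, so $F$ has grown by at most $\rho(1+x)(d+v)+q(q+2)\Delta s$. Since $R=\rho+3$ and $q(q+2)\le3\binom{q+1}2$,

$$S\ge S_0-xd-wv+zd''.\tag{2}$$

In round 1 this reads $S\ge wd$. In later rounds, $v$ is at most the initial value of $P-e_{2i-3}$, so $S\ge\sigma-zd'+wd$. In a timed round, $\gamma d'\le P$ gives $zd'\le\sigma$. In an untimed round $d'=0$, and $\sigma\ge0$ by induction. In both cases $S\ge wd\ge0$.

Jobs $2i-1$ and $2i$ start the round at the same level, so at its end $d=p_{2i}-e_{2i-1}$. Since $w$ does not increase from round to round, the next value of $\sigma$ is nonnegative. After the last round we have $u\le\rho$, so every rate vector is safe. ∎

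**Proof of Lemma 9.** The cost $F$ is the integral over $y$ of the following quantity: for each job that has passed level $y$, add the number of jobs that were unfinished when it did so. Fix $y$, abbreviate $m=m(y)$ and $q=q(y)$, and let $c=m+q$. The pack contributes at most $q(q+2)$.

When a job passed $y$ outside the pack, all but at most two of the unfinished jobs had an index at least as high, and hence a size above $y$. Each of these has by now either passed $y$ or is still unfinished. So this passage contributes at most $c+u+2$.

The total for level $y$ is at most

$$q(q+2)+m(c+u+2)\le c(c+2)+mu\le3\binom{c+1}2+mu .$$

Hence $S\ge\int\big[\binom{c+1}2-mu/\rho\big]dy$. The claim follows from $\binom{c+1}2\ge\binom{q+1}2+\binom{m+1}2$. ∎

### A.4 PROOFS FOR SECTION 5

The glass starts a round with no more service than the probe. Therefore

$$d_i-a_i=(d_i-v_i)_+\le p_{2i}-p_{2i-3}\le\Delta_i+\Delta_{i-1}.\tag{3}$$

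**Proof of Lemma 10.** Apply Lemma 2, and split $A$ according to whether the service was received inside or outside the pack.

A rise of the pack by $dy$ adds at most $dy$ for each pair of unfinished jobs that meets the pack. There are $\binom q2+2q=\frac{q+3}{q+1}\binom{q+1}2$ such pairs, and $q+1>\rho-2$. So pack service contributes at most $\frac\rho{\rho-2}H$.

The rest of $A+I$ comes from two kinds of pairs:

- The pair $\{2i-1,2i\}$ contributes $p_{2i}-p_{2i-1}\le\Delta_i$.
- The glass and probe of a timed round contribute $\gamma_id_i'+p_{2i}-p_{2i-3}$ if the probe finishes first. Otherwise they contribute $d_i'\le d_i$. In that case $v_i=\gamma_id_i'$, so (3) bounds the contribution by the same expression.

Summing and using (3) proves the first inequality.

For the second, at least $n-2i+1\ge u_i-2\ge(\rho-2)(1+x_i)$ jobs exceed each level in $[p_{2i-2},p_{2i})$. Insert this in the integral formula for $\Phi(p)$. ∎

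**Proof of Lemma 11.** Fix $\lambda>0$, and let $b_i$ be the length of the interval $\{\mu:g_i(\mu)>\lambda\}$. The $b_i$ are nonincreasing in $i$. Let $l\ge2$ be the last round with $g_l(T_l/P_l)>\lambda$, if there is one. We have $T_l\le b_lP_l$, $T_{i+1}\ge T_i+2a_i$, and $a_l\le P_l=\sum_{i<l}\Delta_i$. Hence

$$\sum_{i\ge2:\ g_i(T_i/P_i)>\lambda}a_i\le\frac{T_l}2+a_l\le\Big(1+\frac{b_l}2\Big)P_l\le\sum_{i:\ g_i(0)>\lambda}\Delta_i\Big(1+\frac{b_i}2\Big).$$

Integrating over $\lambda$ gives the claim. ∎

**Proof of Theorem 12.** Robustness and the alarm count follow from Lemmas 8 and 4. It remains to prove consistency.

At the start of round $i\ge2$ we have $M=P$. Write $T/P=\mu=2x+\nu$. By Cauchy–Schwarz, $\int m^2\ge T^2/P$, so Lemma 9 gives

$$\frac\sigma P\ge\frac{\mu(\mu-1-2x)}2-(z-x)=\frac{\nu(\nu-1)}2+x(\nu-1)-(z-x).$$

If $\nu\ge4$, the right side is at least $\nu(\nu-1)/2+2x\ge\max\{1,z\}$, and the round is timed. Define

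$$\varphi(\nu)=\begin{cases}1,&\nu<4,\\[2pt] \dfrac2{\nu(\nu-1)},&\nu\ge4,\end{cases}\qquad g_i(\mu)=z_i\,\varphi(\mu-2x_i).$$

Then $\gamma_i\le g_i(T_i/P_i)$ in every timed round, and $z_i=g_i(T_i/P_i)$ in every untimed round $i\ge2$. Since $x_i$ decreases with $i$, the $g_i$ satisfy the hypotheses of Lemma 11. Moreover,

$$g_i(0)=z_i,\qquad\int_0^\infty g_i=z_i\big(2x_i+4+2\ln\tfrac43\big)\le z_i(2x_i+5).$$

In a timed round, $\gamma_i\le1$ implies $d_i'=\min\{d_i,v_i/\gamma_i\}\ge a_i$. Since also $\gamma_i\le z_i$, rounds of both kinds satisfy

$$\gamma_id_i'+z_id_i''\le a_i\,g_i(T_i/P_i)+z_i(d_i-a_i),$$

where the first term on the right is absent for $i=1$. By Lemma 11, inequality (3) and the monotonicity of $z_i$,

$$\sum_i\gamma_id_i'+H\le\sum_i\Delta_iz_i\big(x_i+\tfrac72\big)+2\sum_i\Delta_iz_i=\sum_i\Delta_iz_i\big(x_i+\tfrac{11}2\big).$$

We have $z(x+\frac{11}2)\le6x+3x^2$. For $x\le1$ this holds because $z=x$. For $x\ge1$ the difference of the two sides is $(x-2)^2+\frac32$. Lemma 10 now yields

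$$\mathrm{ALG}-\mathrm{OPT}\le\frac{3\rho}{\rho-2}\sum_i(1+x_i)^2\Delta_i\le\frac{6\rho}{(\rho-2)^3}\,\mathrm{OPT}\le\frac6{(\rho-3)^2}\,\mathrm{OPT}=\varepsilon\,\mathrm{OPT}.\qquad∎$$

### A.5 PROOFS FOR SECTION 6

**Proof of Theorem 13.** Choose $\eta\in(0,1)$ and $B\in[2,3)$ with $(6-\beta)(1+2\eta)^2<2B$, and let $n=\lfloor(1+2\eta)R\rfloor$. On a correct instance $\mathrm{OPT}\le\binom{n+1}2p_n$. For large $R$, consistency therefore implies

$$\mathrm{ALG}-\mathrm{OPT}\le B\,p_n\quad\text{on every correct instance.}\tag{4}$$

Let $P_0=6+6/\eta>12$, and fix an integer $K>(3P_0+3)/(3-B)$. Write $h$ for the highest index of a completed job, with $h=0$ initially.

*Claim. Let $t_0$ be a decision time on a correct instance, at which $h=h_0\le\eta R-1-6K$. Then some correct instance has the same run up to $t_0$ and rings a further alarm while $h\le h_0+6K$.*

Applying the claim repeatedly forces $\lfloor(\eta R-1)/(6K)\rfloor$ alarms, which proves the theorem.

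*Setup.* To prove the claim, express all sizes in a unit so large that the present ones are at most $1$. Give every job above $h_0$ the size $P_0$. Call an unfinished job *skipped* if its index is below $h$. The adversary proceeds in steps and maintains the following property:

> All jobs above $h$ have a common size $P\ge P_0$, and every skipped job has size at most $P-1$.

It only ever enlarges a suffix of the jobs, all of them unfinished. This preserves both the past run and the correctness of the order.

*One step.* Continue the run until the next time $C$ at which a job above $h$ completes. If an alarm rings earlier, we are done. Let $j$ be the highest job that completes at $C$.

First, $j\le h+6$. To see this, consider the alternative instance in which jobs $j,\dots,n$ have size $2P$. Its run is the same before $C$. So $e_j(C)=P$, and each job $i$ with $h<i<j$ has size $P$ and satisfies $C_i\ge C$. Whichever of $i$ and $j$ finishes first, the pair contributes at least $P$ in Lemma 2. By (4), $(j-h-1)P\le2BP<6P$.

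Thus $h\le h_0+6K$ during the first $K$ steps, and $u\ge n-h\ge(1+\eta)R$.

Let $t$ be the last decision time before $C$, let $r$ be the vector chosen at $t$, and let $\ell=C-t$. Let $W$ be the total service at $t$ of the jobs unfinished at $t$. We apply the first of the following five cases that holds. Each case that does not force an alarm carries a charge.

*Case 1: some job $i\le h_0$ is unfinished at $t$.* Then $j\prec i$ and $p_j-p_i\ge P_0-1$. Charge $3$ to this inversion. After the completions at $C$, enlarge all jobs above $j$ to $P+1$.

*Case 2: $W+\ell(\Phi(r)-1)\ge6$.* Charge $3$ to half of this quantity, and enlarge as in Case 1.

Suppose that neither case holds. Then $\ell\ge\ell r_j>P-6>6$, so

$$\Phi(r)<1+\frac6{P-6}\le1+\eta\le\frac uR,$$

and $r$ is unsafe. Furthermore, $\sum_{i\ne j}\min\{\ell r_i,\ell r_j\}<6-W$, so each of these minima equals $\ell r_i$. The jobs other than $j$ that are unfinished at $t$ thus have total service below $6$ at time $C$. Under $r$, they would gain less than $1$ while $j$ gains one more unit. Their sizes are at least $P_0$, so none of them completes by then.

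*Case 3: no job is skipped at $t$.* The unfinished jobs are exactly those above $h$, and the timer is finite by Lemma 3(b). Enlarge all of them enough for it to ring. We are done.

*Case 4: some job $i$ is skipped at $t$, and $j=h+1$.* Let $j$ complete, and charge $1$ to the inversion $p_j-p_i\ge1$. No new job is skipped, and $P$ stays the same.

*Case 5: some job $i$ is skipped at $t$, and $j>h+1$.* At time $t$, enlarge jobs $j,\dots,n$ to $P+1$. Either an alarm rings and we are done, or $j$ is still the next job to complete. In the latter event, charge $3$ to the two inversions

$$(p_j-p_i)+(p_j-p_{h+1})\ge2+1 .$$

Every case that continues the construction preserves the stated property.

*Counting.* Suppose that $K$ steps pass without an alarm, and that $a$ of them increase $P$. Those steps carry charge $3$, and the others carry charge $1$. Consider the instance reached after step $K$.

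The charged inversions involve distinct pairs, whose sizes do not change afterwards, so their charges sum to at most $I$. The times $t$ are distinct, and all except possibly the first are completion times. Omitting the first step, the values $W$ therefore sum to at most $A$. By Lemma 2, so do the values $\ell(\Phi(r)-1)$. The charges of Case 2 thus sum to at most $A+3$. By (4),

$$3a+(K-a)-3\le A+I\le B(P_0+a).$$

Since $0<3-B\le1$, this implies $(3-B)K\le3P_0+3$, contrary to the choice of $K$. ∎

**Proof of Theorem 14.** On a correct instance, run the rounds of HRR only while $u>\Lambda\rho$. Then proceed in three stages:

1. Finish the resting job, if there is one.
2. All unfinished jobs now stand at level $s$ and form the pack. If $s<M/\rho^2$, raise them together to $M/\rho^2$.
3. Continue with PDRR at lead factor $\rho^2$. That is, the first unfinished job leaves the pack and runs alone until its service reaches $\rho^2s$ or it completes. If it is still unfinished, it is then served $\rho^2$ times as fast as each pack job until it completes.

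Stage 2 rings at most one alarm, and stage 3 rings at most one per job. The watchdog brings the total to at most $\Lambda\rho+2$.

*Robustness.* The rounds keep $S\ge0$ by Lemma 8. Stage 1 does so by (2) with $d=0$, using the slack reserved for the resting job. Stage 2 uses equal rates, which are safe.

The proof of Lemma 9 remains valid in stage 3. Its integrand is at least $-\frac12(u/\rho-\frac12)_+^2\ge-(u-1)^2/(2\rho^2)$. While $u\ge2$ we have $M\le\rho^2s$ and $H\ge\binom u2s$, so $S\ge0$. For $u=1$ the integrand is nonnegative. Lemma 4 now gives robustness $\rho+3$.

*The pack.* We show that $s\le\varepsilon'M$ at all times, for some $\varepsilon'=(1+O(1/\Lambda))/\rho^2$. In each round put $\kappa=1+x=u/\rho>\Lambda$, so that $z=2x-1>1$.

At the start of an untimed round $i\ge2$ we have $\sigma<zP$, and hence $S\le3\kappa P$. Lemma 9 gives $S\ge H-\kappa^2P/2$, and $H\ge\binom u2s$. Therefore

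$$s\le\frac{(\kappa^2+6\kappa)P}{u(u-1)}\le\frac{1+O(1/\Lambda)}{\rho^2}\,M .$$

The same bound on $s$ is trivial at the start of round 1.

Consider the work that probes have received in advances since the start of the latest untimed round. That round accounts for at most $M$. In a timed round $i$, an advance begins only after the probe has gained $v_i/\gamma_i\ge v_i$, so it covers only levels in $[p_{2i-3},p_{2i})$. Each level lies in at most two of these intervals, so the timed rounds account for at most $2M$. Each unit of this work raises $s$ by $2z/(q(q+1))=O(1/(\Lambda\rho^2))$. This proves the bound during the rounds. In stages 2 and 3 the pack rises only when $s\le M/\rho^2$, so the bound persists.

When the pack passes level $y$, all its members have size at least $M\ge y/\varepsilon'$. The integral formula for $\Phi(p)$ then gives $H\le\varepsilon'\,\mathrm{OPT}$. As in Lemma 10, pack service contributes at most $(1+O(1/\Lambda))H$ to the excess. Indeed, $q+1>\Lambda\rho-2$ during the rounds, and afterwards at most $\binom{q+1}2$ unfinished pairs meet the rising pack.

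*The remaining excess.* By the proof of Lemma 10, the remaining excess is at most $3\sum_i\Delta_i+\sum_i\gamma_id_i'$. Let $g_i$ be as in the proof of Theorem 12. Since $\gamma_i\le1$, every timed round satisfies

$$\gamma_id_i'\le a_i\min\{1,g_i(T_i/P_i)\}+(d_i-a_i).$$

The functions $\min\{1,g_i\}$ satisfy the hypotheses of Lemma 11, and their integrals are at most $2x_i+4+z_i=O(\kappa_i)$. Together with (3), this bounds the remaining excess by

$$O\Big(\sum_i\kappa_i\Delta_i\Big)\le O\Big(\frac1\Lambda\Big)\sum_i\kappa_i^2\Delta_i\le O\Big(\frac1{\Lambda\rho^2}\Big)\mathrm{OPT},$$

where the last step is the second inequality of Lemma 10. Adding the two parts proves the stated consistency. ∎
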